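# Minimax rates for the gating network of a mixture of experts with more responses than observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for mixture of experts (MoE) models grow with the number of parameters, and they are void once the number $Q$ of responses exceeds the sample size $N$. We show that the gating network and the number of experts can be estimated far beyond this point, and we determine the sample size needed for the gate up to a constant factor.

We consider well-specified softmax-gated models with $s$ relevant covariates among $P$, a regular design, and bounded number of experts, degree and rank. The logits differ by non-constant polynomials, and the experts are affinely independent, with spread and separation both of order $\Delta$. Put $d=s\ln(eP/s)$. When the experts differ in their means and have arbitrary bounded covariances, the minimax squared error for the gate is of order
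$$1\wedge\frac dN\Big(1+\frac1{\Delta^2}+\frac{Q}{N\Delta^4}\Big).$$
For $\Delta\asymp1$ and $Q\ge N$, consistency is thus possible exactly when $Qd\ll N^2$. For centred Gaussian experts that differ through hidden covariance blocks of bounded size, $Q$ is replaced by $Q^2\exp\{-\Theta(N\Delta^2/Q)\}$. For $Q\ge N$, the gate then reaches the rate of labelled data once $N\Delta^2/Q\gtrsim\ln N$, although in the worst case no edge of the hidden graph can be located until $N\Delta^2/Q\gtrsim\ln Q$.

**Keywords:** Mixture of experts, gating network, high-dimensional response, block-diagonal covariance, minimax rate, model selection.

## 1. Introduction

Our objective is to find out what can be learned about a heterogeneous regression when both the covariates and the responses outnumber the observations. MoE models (Jacobs et al., 1991) describe such data through experts, which model the subpopulations, and a gating network, which says how membership depends on the covariates.

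Nguyen et al. (2023a) introduced polynomial softmax-gated block-diagonal MoE (PSGaBloME) models for this regime and proved an oracle inequality for a penalized maximum likelihood estimator (PMLE). Their loss is bounded by a constant, whereas their bound is at least of order $Q\ln N/N$. It therefore gives no information when $Q\gg N$. Some such restriction is unavoidable for the density, since even one Gaussian mean cannot be estimated in that regime. The gate, however, has few parameters, and we ask whether it can be learned when the experts cannot.

### 1.1. MoE models with many responses

**Definition of the model.** We observe $N$ independent copies of $(X,Y)\in\mathbb R^P\times\mathbb R^Q$. An unobserved label $Z\in[K]$ satisfies
$$\mathbb P(Z=k\mid X=x)=g_k(w(x))=\frac{e^{w_k(x)}}{\sum_{l=1}^Ke^{w_l(x)}},\tag{1}$$
where the logits $w_k$ are polynomials. Expert $k$ is the law of $Y$ given $X$ and $Z=k$. In a PSGaBloME model it is $\mathcal N(v_k(x),\Sigma_k)$, where $v_k$ is polynomial and $\Sigma_k$ is block-diagonal for an unknown partition of $[Q]$.

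**Motivation for estimating the gate.** Suppose that $Y$ records the expression of many genes in a small cohort. The number of experts is the number of subtypes, and the gate identifies the covariates that determine the subtype. For these questions the experts are a nuisance parameter of dimension larger than $N$.

**Motivation for hidden blocks.** Subtypes may differ only in how their genes interact. With weak correlations and many genes, the graph of interactions cannot be recovered. It is then unclear whether the block-diagonal assumption is of any use.

### 1.2. Related works

The oracle inequalities of Montuelle and Le Pennec (2014), Devijver and Gallopin (2018) and Nguyen et al. (2023a) pay for every expert parameter. Ghosh et al. (2026) show that this price is necessary for prediction. Rates for gating parameters are known in fixed dimension, where they are deduced from the convergence of the density (Nguyen et al., 2023b; Zhang and Zhang, 2026). Makkuva et al. (2019) estimate the gate after recovering the experts. These approaches all need estimable experts.

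The closest results concern other models. Cai and Zhang (2018) showed that the singular subspace on one side of a matrix can be estimated when the other side cannot, and their rate has the same form as ours for dense means. A similar variance appears with many weak instruments (Bekker, 1994), where sample splitting is also used (Angrist and Krueger, 1995). The quantity $\Delta^4/(\Delta^2+Q/N)$ governs Gaussian clustering (Giraud and Verzelen, 2019; Ndaoud, 2022). In supervised classification, features can be useful without being identifiable (Donoho and Jin, 2008; Ingster et al., 2009). We know of no earlier minimax theory for the gate of an MoE model with $Q\gg N$.

### 1.3. Main contributions

Under the conditions of Section 3.1, Theorem 1 gives an estimator that selects $K$ and estimates the gate for arbitrary $P$ and $Q$. It uses only two moments of a chosen feature of the response, so the experts need not be Gaussian.

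Theorem 2 shows that its sample size for the gate is optimal up to a constant factor in four Gaussian models. The experts differ in their means, in known blocks, in hidden blocks, or in unrestricted covariances. Proposition 4 shows that the gate can be estimable when the individual labels and the hidden graph are not.

**Notations.** We write $[K]=\{1,\dots,K\}$ and $a\wedge b=\min(a,b)$. The Euclidean norm is $|\cdot|$, and $x_E$ is the projection of $x$ on a subspace $E$. For a polynomial on $\mathbb R^P$, $\|\cdot\|$ is its $L^2$ norm under $\mathcal N(0,I_P)$. For tuples of polynomials, squared norms are summed. The squared Hellinger distance is $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities $K^*,D,R,L,b,\alpha$ introduced below.

**Paper organization.** Section 2 defines the models, Section 3 states the results, and Section 4 constructs the estimator. The proofs are in Appendices A to C.

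## 2. Collection of models

### 2.1. Relevant variables and rank

A subspace $E\subset\mathbb R^P$ is *$(s,R)$-admissible* if $\dim E\le R$ and its vectors vanish outside a common set of at most $s$ coordinates. Let $\mathrm{Pol}(E)$ be the space of polynomials of degree at most $D$ in $x_E$. The logits and the expert means will belong to $\mathrm{Pol}(E_0)$ for an unknown $(s,R)$-admissible subspace $E_0$.

The bounds $D$, $R$ and $K\le K^*$ are fixed, while $s\le P$ may grow. This covers linear gates with linear experts of rank at most $R_0$, by taking $R=K^*(R_0+1)$. It also covers polynomial gates and experts in a bounded number of variables, by taking $R=s$. Throughout,
$$d=s\ln(eP/s).$$

### 2.2. Features that distinguish the experts

Fix a map $\Phi:\mathbb R^Q\to\mathbb R^M$ and put
$$\mu_k(x)=\mathbb E[\Phi(Y)\mid X=x,Z=k],\qquad\bar\mu=\mathbb E\,\Phi(Y).$$
A coordinate of $\Phi$ is *active* if that coordinate of some $\mu_k-\bar\mu$ is not identically zero. Let $S\le M$ bound the number of active coordinates. Their positions are unknown.

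We single out four Gaussian cases, in which $b\ge2$ is fixed.

| Case | Experts | $\Phi(y)$ | $M$ | $S$ |
|---|---|---|---|---|
| (a) Means | $\mathcal N(v_k(x),\Sigma_k)$ | $y$ | $Q$ | any $S\le Q$ |
| (b) Known blocks | $\mathcal N(0,\Sigma_k)$, one known partition with block sizes in $[2,b]$ | within-block entries of $yy^\top$ | $\asymp Q$ | $M$ |
| (c) Hidden blocks | $\mathcal N(0,\Sigma_k)$, an unknown partition for each $k$ with block sizes at most $b$ | $yy^\top$ | $Q^2$ | $K^*bQ\wedge Q^2$ |
| (d) No blocks | $\mathcal N(0,\Sigma_k)$ | $yy^\top$ | $Q^2$ | $M$ |

## 3. Main theoretical results

### 3.1. Conditions on the design and the parameter space

Let $\mathcal W_K(E)$ be the set of $w\in\mathrm{Pol}(E)^K$ such that
$$\sum_kw_k=0,\qquad\|w_k\|\le L,\qquad\inf_{a\in\mathbb R}\|w_k-w_l-a\|\ge1/L\quad(k\ne l).$$

**Assumption (X).** For every $(2s,2R)$-admissible $E$, the vector $X_E$ has a density on $E$ bounded by $L$, and $\mathbb E\exp(|X_E|/L)\le2$.

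**Assumption (G).** We have $2\le K\le K^*$ and $w\in\mathcal W_K(E_0)$.

**Assumption (E).** The coordinates of each $\mu_k$ belong to $\mathrm{Pol}(E_0)$, and $\operatorname{Cov}(\Phi(Y)\mid X,Z)\preceq LI$. Moreover, $0<\Delta^2\le LS$, and for some $|x_0|\le L$,
$$\sum_k\|\mu_k-\bar\mu\|^2\le L\Delta^2,\qquad\Big|\sum_k\gamma_k\mu_k(x_0)\Big|\ge\Delta|\gamma|\quad\text{whenever }\sum_k\gamma_k=0.\tag{2}$$

The law of $X$ is unknown. For large $L$, Assumption (X) holds for every isotropic log-concave law, including the standardized uniform law on a cube. Assumption (G) requires the odds between any two experts to vary with $x$.

Condition (2) requires the experts to be affinely independent at one point, with total spread comparable to their separation. The covariance bound in (E) holds if $\|\Sigma_k\|_{\rm op}\le L$ in case (a), and if $2\|\Sigma_k\|_{\rm op}^2\le L$ in cases (b)–(d).

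### 3.2. Loss function

For two gates with the same number of experts, let
$$\ell(w,w')=\min_\pi\sum_k\|w_k-w'_{\pi(k)}\|^2,$$
where $\pi$ ranges over permutations. Set $\ell=\infty$ if the numbers of experts differ. Under (X), for gates in the classes above, the mean Kullback–Leibler (KL) divergence between the matched gating probabilities is at most $C\ell$.

### 3.3. Minimax rates

Define
$$\psi(N)=\frac dN\left(1+\frac1{\Delta^2}+\frac{Me^{-N\Delta^2/S}}{N\Delta^4}\right).\tag{3}$$
Since $\psi(N/\lambda)\ge\lambda\psi(N)$ for $\lambda\ge1$, constant factors can be absorbed in the argument. When $S=M$, deleting the exponential changes $\psi$ by at most a constant factor.

**Theorem 1.** *For every $\alpha\in(0,1)$ there is $c>0$ with the following property. Under (X), (G) and (E), if $\psi(cN)<1$, then with probability at least $1-\alpha$ the estimator of Section 4 satisfies*
$$\widehat K=K\qquad\text{and}\qquad\ell(\widehat w,w)\le\psi(cN).$$

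The estimator uses $s$, the fixed constants and the ratio $S/\Delta^2$. When $S=M$, it does not need $\Delta$.

**Theorem 2.** *Let $2\le K\le K^*$, $D\ge1$, $R\ge2$, $s\ge2$ and $P\ge4$, and let $L$ and $Q$ exceed suitable constants. Consider the models satisfying (X), (G) and (E) in one of the cases (a)–(d). Assume $S\ge K$ and $\Delta^2\le S$ in case (a), and $\Delta^2\le Q$ in the other cases. Then*
$$\inf_{\widehat w}\ \sup\ \mathbb P\Big\{\ell(\widehat w,w)\ge\tfrac1{32}\wedge\psi(CN)\Big\}\ge\frac25.$$
*This holds even if $K$ is known and $X\sim\mathcal N(0,I_P)$.*

We call $d/N$ the *labelled rate*, since it is the rate of sparse multinomial regression with observed labels. Substituting the four cases in (3) gives the following thresholds.

**Corollary 3.** *In the setting of Theorem 2, let $Q\ge N$, $d\to\infty$ and $d/N\to0$. Each property below is attainable, uniformly over the class, when $\Delta^2$ is of larger order than the entry. It is not attainable when $\Delta^2$ is of smaller order.*

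| Experts differ through | Consistent gate | Labelled rate |
|---|---|---|
| Means ($S=Q$) or known blocks | $\sqrt{Qd}/N$ | $\sqrt{Q/N}$ |
| Hidden blocks | $(Q/N)\ln d$ | $(Q/N)\ln N$ |
| Unrestricted covariances | $(Q/N)\sqrt d$ | $(Q/N)\sqrt N$ |

**Proposition 4.** *Work in the setting of Theorem 2.*

1. *In cases (a)–(c), consider any rule that predicts $Z_1$ from the data, the true gate and $Z_2,\dots,Z_N$. For some model in the class, its probability of success is at most*
$$\mathbb E\max_kg_k(w(X))+C\big(N\Delta^4e^{CN\Delta^2/S}/M\big)^{1/2}.$$
2. *In case (c), consider any rule that names a partner of the first response. For some model in which that response has exactly one partner, its probability of success is at most $C(1+N\Delta^2/Q)/\ln Q$.*

**Remark 5.** Take dense means with $Q\ge N$ and $\sqrt{Qd}/N\ll\Delta^2\ll\sqrt{Q/N}$. The responses determine the gate and the number of experts. Yet in the worst case they do not improve the prediction of any single label.

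For hidden blocks, take $\ln N\ll N\Delta^2/Q\ll\ln Q$. The gate is estimated at the labelled rate, although in the worst case no edge can be found. Thus the block structure helps even when it cannot be recovered: it replaces $\sqrt d$ and $\sqrt N$ in Corollary 3 by their logarithms.

**Remark 6.** Dimension penalties miss this regime. Take two experts with constant means and known identity covariance. Whatever the gate, a two-expert fit increases the maximal log-likelihood by at most half the largest between-group sum of squares. This is at most half the squared operator norm of the centred data matrix, which is $O_{\mathbb P}(Q+N+N\Delta^2)$. A penalty of order $Q\ln N$ per expert therefore prefers one expert, with probability tending to one, if $Q\ge N\to\infty$ and $N\Delta^2=o(Q\ln N)$.

**Main difficulties in the proofs.** The experts cannot be estimated, so we cannot pass through the density. Instead we use the fact that every linear projection of $\Phi(Y)$ follows an MoE regression with the same gate. A direction learned on independent data may be almost orthogonal to the signal, but it introduces no bias.

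For the lower bound, revealing all labels or all experts would discard the last term of (3). We reveal all labels but one, and then compare the resulting mixtures one response at a time.

## 4. Estimation procedure

Pair the observations and replace the $n$th pair by
$$(X,\Psi)=\big(X_{2n},\ \Phi(Y_{2n})-\Phi(Y_{2n-1})\big).$$
Split the pairs into three folds of size $N_0=\lfloor N/6\rfloor$. For a gate $w'$ and a tuple $t'$ of polynomials, write $F_{w',t'}=\sum_kg_k(w')t'_k$.

For $\nu\ge1$, choose a $1/(2\nu)$-net of the unit sphere of each coordinate subspace of dimension $2s\wedge P$. Let $\mathcal T_\nu$ consist of the functions $x\mapsto\langle v,x\rangle^j$, with $v$ in one of these nets and $0\le j\le\nu$. For fixed $\nu$, the nets can be chosen so that $\ln\operatorname{card}\mathcal T_\nu\le Cd$. Put $r=K^*\binom{R+D}{D}$. The constants $\nu_0\le\nu$ and $C_0,C_1,C_2$ below are fixed in Appendix A.

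### 4.1. Screening

Divide the first fold into $B=\lfloor N_0/N_1\rfloor$ groups of size $N_1=\lceil C_1S/\Delta^2\rceil$, and put $\tau_0=4\sqrt{C_0/N_1}$.

For $\mathbf p=(p_1,\dots,p_r)\in\mathcal T_{\nu_0}^r$, keep coordinate $q$ if, for some $i$, at least half of the group means of $p_i(X)\Psi_q$ exceed $\tau_0$ in absolute value. If $B=0$ or $S=M$, keep all coordinates. Let $\Pi_{\mathbf p}$ be the projection on the kept coordinates.

### 4.2. Projection

From the second fold compute
$$\widehat u_{\mathbf p,i}=\Pi_{\mathbf p}\,\frac1{N_0}\sum p_i(X)\Psi\in\mathbb R^M.$$
Let $\mathcal U$ be the set of these vectors, so that $\ln\operatorname{card}\mathcal U\le Cd$.

### 4.3. Model selection

From the third fold compute, as in Lemma 8 below, estimates
$$\widehat\theta(u,p)\ \text{ of }\ \mathbb E[p(X)\langle u,\Psi\rangle],\qquad\widehat\vartheta(p,w',t')\ \text{ of }\ \mathbb E[p(X)F_{w',t'}(X)].$$
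Put $\eta=C_2\sqrt{d/N_0}$. Let $K'\le K^*$ and let $E'$ be $(s,R)$-admissible. A gate $w'\in\mathcal W_{K'}(E')$ is *compatible* if, for every $u\in\mathcal U$, some $t'\in\mathrm{Pol}(E')^{K'}$ satisfies
$$\max_{p\in\mathcal T_\nu}\big|\widehat\theta(u,p)-\widehat\vartheta(p,w',t')\big|\le\eta\,(|u|+\|t'\|).\tag{4}$$

The estimator $\widehat w$ is a compatible gate with the smallest number $\widehat K$ of experts, or a default gate if none exists. The proof leaves slack in (4), so the search can be restricted to countable dense sets. This makes the choice measurable.

## 5. Conclusion and perspectives

For non-degenerate gates and comparably separated experts, we have determined up to a constant factor the sample size needed to estimate the gate, for any number of responses. With dense means and $\Delta\asymp1$, the limit is $Qd\asymp N^2$, whereas density estimation stops at $Q\asymp N$. Hidden blocks reduce the nuisance dimension exponentially in $N\Delta^2/Q$, even while the graph remains unrecoverable.

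Several restrictions remain. The model is well specified, the covariance cases assume centred experts, and the constants obtained by compactness are not explicit. The procedure enumerates sets of size $e^{Cd}$, and we make no claim of computational efficiency. Nearly constant gates, growing ranks and growing block sizes are left open.

## Appendix A. Proof of Theorem 1

**Sketch of the proof.** Lemma 7 shows that finitely many moments of a few regression functions determine the gate in a Lipschitz manner. We then show that $\mathcal U$ contains $r$ directions to which this lemma applies. The estimator need not identify them, since it imposes (4) for every direction in $\mathcal U$.

### A.1. Stability and moment estimation

Put $|f|_\nu=\max_{p\in\mathcal T_\nu}|\mathbb E[p(X)f(X)]|$. The next two lemmas are proved in Appendix C.

**Lemma 7.** *Assume (X). The following hold uniformly over $(2s,2R)$-admissible $E$, $1\le K'\le K\le K^*$, $w\in\mathcal W_K(E)$ and $w'\in\mathcal W_{K'}(E)$.*

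1. *There are $\nu_0$ and $c$ such that $|F_{w,t}|_\nu\ge c\|t\|$ for all $\nu\ge\nu_0$ and $t\in\mathrm{Pol}(E)^K$.*
2. *For every $c_1>0$ there are $\nu\ge\nu_0$ and $c_2>0$ with the following property. Suppose that $t^1,\dots,t^r\in\mathrm{Pol}(E)^K$ satisfy, for some $|x_0|\le L$,*
$$\max_i\|t^i\|\le\frac1{c_1},\qquad\max_i\Big|\sum_k\gamma_kt^i_k(x_0)\Big|\ge c_1|\gamma|\quad\text{whenever }\sum_k\gamma_k=0.\tag{5}$$
*Then, for all $t'^1,\dots,t'^r\in\mathrm{Pol}(E)^{K'}$,*
$$\max_i|F_{w,t^i}-F_{w',t'^i}|_\nu\ge c_2\big(1\wedge\ell(w,w')\big)^{1/2}.$$

From now on $w$ is the true gate. Let $\mathcal V=\mathrm{Pol}(E_0)^K$, so that $\dim\mathcal V\le r$, and define
$$\Lambda:\mathbb R^M\to\mathcal V,\qquad\Lambda u=\big(\langle u,\mu_k-\bar\mu\rangle\big)_{k\in[K]}.$$
By (2), $\|\Lambda\|_{\rm HS}^2\le L\Delta^2$. By (X), every fixed $L^q$ norm of a polynomial on a $(2s,2R)$-admissible subspace is at most a constant times its norm $\|\cdot\|$. Together with (E) and the Cauchy–Schwarz inequality, this gives, for $p\in\mathcal T_\nu$,
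$$\mathbb E[\langle u,\Psi\rangle\mid X]=F_{w,\Lambda u}(X),\qquad\mathbb E[p(X)^2\langle u,\Psi\rangle^2]\le C(\nu)\big(|u|^2+\|\Lambda u\|^2\big).\tag{6}$$
Take $\nu_0$ from Lemma 7(1), and put $C_0=C(\nu_0)$.

**Lemma 8.** *Fix $\nu$, and let $C_2$ and $N_0/d$ be large enough. There are estimates, computed from $\mathcal U$ and the third fold, such that with probability at least $1-\alpha/2$,*
$$\big|\widehat\theta(u,p)-\mathbb E[pF_{w,\Lambda u}]\big|\le\frac\eta3\big(|u|+\|\Lambda u\|\big),\qquad\big|\widehat\vartheta(p,w',t')-\mathbb E[pF_{w',t'}]\big|\le\frac\eta3\|t'\|,$$
*simultaneously for all $u\in\mathcal U$, all $p\in\mathcal T_\nu$ and all $(w',t')$ considered in Section 4.3.*

### A.2. Details of the proof

Taking $c$ small in the hypothesis $\psi(cN)<1$ makes $N_0/d$ and $N_0\Delta^2$ larger than any prescribed constant.

**Step 1: Choice of test functions.** For $p\in\mathcal T_{\nu_0}$, define $a_p\in\mathcal V$ by $\langle a_p,t\rangle=\mathbb E[pF_{w,t}]$. Then $\|a_p\|\le C$ and $\mathbb E[p(X)\Psi]=\Lambda^*a_p$.

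By Lemma 7(1), the $a_p$ span $\mathcal V$. Choose among them a basis of maximal absolute determinant. Every $a_p$ has coordinates in $[-1,1]$ in this basis. Repeating elements if necessary, we obtain a deterministic $\mathbf p=(p_1,\dots,p_r)$ such that $a_i=a_{p_i}$ satisfy
$$\max_i|\langle a_i,t\rangle|\ge c\|t\|\qquad(t\in\mathcal V).\tag{7}$$
Write $\Pi=\Pi_{\mathbf p}$ and $\widehat u_i=\widehat u_{\mathbf p,i}$.

**Step 2: Screening.** Let $e_q$ be the $q$th coordinate vector of $\mathbb R^M$. We claim that
$$\mathbb E\operatorname{rank}\Pi\le S+rM2^{-B},\qquad\mathbb E\sum_{q\text{ dropped}}\|\Lambda e_q\|^2\le\frac{C(S+\Delta^2)}{N_1}\le\frac{C\Delta^2}{C_1}.\tag{8}$$
This is immediate when screening is skipped.

If $q$ is inactive, (6) and Chebyshev's inequality show that a group mean exceeds $\tau_0$ in absolute value with probability at most $1/16$. Hence $q$ is kept with probability at most $r\,2^B16^{-B/2}=r2^{-B}$. This proves the first bound.

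If $q$ is active, put $h=\max_i|\mathbb E[p_i(X)\Psi_q]|$. By (7), $h\ge c\|\Lambda e_q\|$. If $h\le2\tau_0$, then $\|\Lambda e_q\|^2\le C/N_1$. Otherwise, for the maximizing $i$, a group mean has absolute value at most $\tau_0$ with probability at most
$$\frac{4C_0(1+\|\Lambda e_q\|^2)}{N_1h^2}.$$
By Markov's inequality, $q$ is dropped with at most twice this probability. In either case its contribution to (8) is at most $C(1+\|\Lambda e_q\|^2)/N_1$. Summing over active coordinates proves the claim.

**Step 3: The projected experts remain separated.** Write $\widehat u_i=\Pi\Lambda^*a_i+\xi_i$. By (6), conditionally on the first fold,
$$\mathbb E|\xi_i|^2\le\frac{C(\operatorname{rank}\Pi+\Delta^2)}{N_0},\qquad\mathbb E\|\Lambda\xi_i\|^2\le\frac{C(\Delta^2+\Delta^4)}{N_0}.$$
Also $\|\Lambda(I-\Pi)\Lambda^*\|_{\rm op}\le\sum_{q\text{ dropped}}\|\Lambda e_q\|^2$.

Fix a small constant $\varepsilon$, and take $C_1$, $N_0$ and $N_0\Delta^2$ large. By (8) and Markov's inequality, with probability at least $1-\alpha/2$, every $i$ satisfies
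$$\|\Lambda\widehat u_i-\Lambda\Lambda^*a_i\|\le\varepsilon\Delta^2,\qquad|\widehat u_i|^2\le C\Big(\Delta^2+\frac{S+M2^{-B}}{N_0}\Big).\tag{9}$$

Let $|\gamma|=1$ and $\sum_k\gamma_k=0$. Let $l\in\mathcal V$ represent the functional $t\mapsto\sum_k\gamma_kt_k(x_0)$. Then $\|l\|\le C$, and $|\Lambda^*l|\ge\Delta$ by (2). Therefore
$$\|\Lambda\Lambda^*l\|\ge|\Lambda^*l|^2/\|l\|\ge c\Delta^2.$$
By (7), $\max_i|\langle l,\Lambda\Lambda^*a_i\rangle|\ge c\Delta^2$. For small $\varepsilon$, the tuples $t^i=\Delta^{-2}\Lambda\widehat u_i$ thus satisfy (5), with a constant $c_1$ that does not depend on $\nu$. We now fix $\nu$ by Lemma 7(2), and then $C_2$ by Lemma 8.

**Step 4: Conclusion.** Work on the events of (9) and Lemma 8. The true gate is compatible, with $t'=\Lambda u$. Hence $\widehat K\le K$.

Let $t'^i$ satisfy (4) for $\widehat w$ and $\widehat u_i$. Then
$$|F_{w,\Lambda\widehat u_i}-F_{\widehat w,t'^i}|_\nu\le2\eta\big(|\widehat u_i|+\|\Lambda\widehat u_i\|+\|t'^i\|\big).$$
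We have $\|\Lambda\widehat u_i\|\le C\Delta^2$, and hence $|F_{w,\Lambda\widehat u_i}|_\nu\le C\Delta^2$. Lemma 7(1) gives $|F_{\widehat w,t'^i}|_\nu\ge c\|t'^i\|$. Since $\eta$ is small, it follows that $\|t'^i\|\le C(|\widehat u_i|+\Delta^2)$.

Divide by $\Delta^2$ and apply Lemma 7(2) on the sum of $E_0$ and the subspace of $\widehat w$. This yields
$$1\wedge\ell(\widehat w,w)\le C\eta^2\Big(1+\frac{\max_i|\widehat u_i|^2}{\Delta^4}\Big)\le\frac{Cd}N\Big(1+\frac1{\Delta^2}+\frac{S+M2^{-B}}{N\Delta^4}\Big).$$

Since $\Delta^2\le LS$, we have $2^{-B}\le2e^{-cN\Delta^2/S}$. The term $S/(N\Delta^4)$ is at most $\Delta^{-2}$ if $N\Delta^2\ge S$. Otherwise $S\le M\le CMe^{-cN\Delta^2/S}$. The right side is therefore at most $\psi(cN)<1$ for small $c$. In particular $\ell(\widehat w,w)$ is finite, so $\widehat K=K$. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 4

### B.1. Priors on the experts

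The experts do not depend on $x$. They are built from $K$ groups of $n_*$ units each. Put $a^2=\Delta^2/(4n_*)$, and let $\epsilon_{kj}=1$ if $k=j$ and $\epsilon_{kj}=-1$ otherwise.

**Case (a).** Take $n_*=\lfloor S/K\rfloor$. The units are disjoint sets of $m=\lfloor Q/S\rfloor$ coordinates. Independently for each unit $i$, draw a uniformly distributed signed coordinate vector $u_i\in\mathbb R^m$. Under expert $k$, a unit $i$ in group $j$ has mean $\epsilon_{kj}au_i$. All other means are zero, and the covariance is $I$.

**Cases (b)–(d).** A unit is one coordinate. The coordinates that are not units form a standard Gaussian vector $W$, whose entries we call parents. Under expert $k$, a unit $i$ in group $j$ equals
$$\epsilon_{kj}\,a\,\langle u_i,W\rangle+\zeta_i,$$
where the $\zeta_i$ are independent standard Gaussians. The loadings $u_i$ are orthogonal and are drawn as follows.

- In case (b), take $n_*=\lfloor Q/(bK)\rfloor$. Place the units in distinct blocks, and fix one parent in each of these blocks. Then $u_i$ is the coordinate vector of that parent, with a random sign. Put $m=1$.
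- In case (c), take $n_*=\lfloor Q/(3K)\rfloor$. The $u_i$ are coordinate vectors sampled without replacement, with independent random signs. Given the other loadings, $m=Q-2Kn_*+1\ge Q/3$ parents remain available.
- In case (d), take $n_*$ and $m$ as in (c). Draw a uniform orthonormal frame, and give its vectors independent lengths with $m|u_i|^2\sim\chi^2_m$. Given the other loadings, $u_i\sim\mathcal N(0,I_m/m)$ on their orthogonal complement.

In case (d), all $|u_i|^2$ lie in $[1/2,2]$ with probability at least $0.9$ when $Q$ is large. On this event, and always in the other cases,
$$\Delta^2|\gamma|^2\le\Big|\sum_k\gamma_k\mu_k\Big|^2\le4\Delta^2|\gamma|^2\quad\text{whenever }\sum_k\gamma_k=0.$$
Since $a\le C$, the covariance eigenvalues are bounded above and away from zero. Thus the experts have the required structure and satisfy (E) for large $L$.

Fix $n\in[N]$ and the labels $Z_{-n}=(Z_{n'})_{n'\ne n}$. Let $P_k$ be the law of $\mathbf Y=(Y_1,\dots,Y_N)$ given these labels and $Z_n=k$, with the experts integrated out. The following lemma is proved in Appendix C.

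**Lemma 9.** *For all $n$, $Z_{-n}$, $k$ and $l$,*
$$H^2(P_k,P_l)\le\mathsf H^2:=C\min\Big\{1,\ \Delta^2,\ \frac{N\Delta^4e^{CN\Delta^2/S}}M\Big\}.$$

### B.2. Proof of Theorem 2

Let $X\sim\mathcal N(0,I_P)$. The Varshamov–Gilbert bound provides a $1/2$-separated set $\mathcal B$ of $(s-1)$-sparse unit vectors with first coordinate zero, such that $\ln\operatorname{card}\mathcal B\ge cd$. Replacing it by the signed coordinate vectors if they are more numerous, we also have $\operatorname{card}\mathcal B\ge6$.

For $0<\tau\le1$ and $\beta\in\mathcal B$, put
$$w^\beta_k(x)=\Big(k-\frac{K+1}2\Big)x_1+\tau\Big(\mathbf 1_{k=1}-\frac1K\Big)\langle\beta,x\rangle.$$
These gates satisfy (G), and $\ell(w^\beta,w^{\beta'})\ge\tau^2/8$ for $\beta\ne\beta'$. Draw $\beta$ uniformly, independently of the experts.

**Step 1: Reduction to one unknown label.** Let $T$ be the first column of the design matrix, let $T'$ be the remaining columns, and put $V_n=\langle\beta,X_n\rangle$. For every $\beta$, the $V_n$ are independent standard Gaussians, independent of $T$. Hence the law of $(T,\mathbf Y)$ does not depend on $\beta$. Since $T'$ is independent of $(\beta,T)$, the mutual information satisfies
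$$I(\beta;T,T',\mathbf Y)=I(\beta;T'\mid T,\mathbf Y)\le I(T';\mathbf Y\mid\beta,T)=I(V;\mathbf Y\mid T).$$
Moreover, $V_n$ is independent of $(T,V_{<n},Z_{-n})$. The chain rule therefore gives
$$I(V;\mathbf Y\mid T)\le\sum_nI(V_n;\mathbf Y\mid T,V_{<n},Z_{-n}).\tag{10}$$

**Step 2: Information carried by one label.** Given $V_n$ and the conditioning variables in (10), $\mathbf Y$ has law $\sum_kg'_kP_k$, where $g'$ is the gate at $(T_n,V_n)$. Let $g$ be the gate at $(T_n,0)$, and put $\varrho_k=g'_k/g_k-1$. Then $\sum_kg_k\varrho_k=0$ and $|\varrho_k|\le e^{\tau|V_n|}-1$.

Writing $p_k$ for the density of $P_k$, we have
$$\sum_k(g'_k-g_k)p_k=\frac12\sum_{k,l}g_kg_l(\varrho_k-\varrho_l)(\sqrt{p_k}-\sqrt{p_l})(\sqrt{p_k}+\sqrt{p_l}).$$
Apply the Cauchy–Schwarz inequality and the bound $\sum_{k,l}g_kg_l(\sqrt{p_k}+\sqrt{p_l})^2\le4\sum_kg_kp_k$. With Lemma 9, this gives
$$\chi^2\Big(\sum_kg'_kP_k\,\Big\|\,\sum_kg_kP_k\Big)\le\mathsf H^2\sum_{k,l}g_kg_l(\varrho_k-\varrho_l)^2\le2\mathsf H^2\big(e^{\tau|V_n|}-1\big)^2.$$
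The reference law does not depend on $V_n$, and KL is at most $\chi^2$. Each term in (10) is thus at most $C\tau^2\mathsf H^2$.

**Step 3: Fano's inequality.** Choose $\tau^2=1\wedge cd/(N\mathsf H^2)$, with $c$ so small that the mutual information is at most $0.1\ln\operatorname{card}\mathcal B$. By Fano's inequality, every estimator of $\beta$ errs with probability at least $1/2$.

Since $\sqrt\ell$ satisfies the triangle inequality, $\ell(\widehat w,w^\beta)\ge\tau^2/32$ with probability at least $1/2$. The prior leaves the class with probability at most $0.1$. Finally, $\tau^2/32\ge\frac1{32}\wedge\psi(CN)$ by the definition of $\mathsf H$. ∎

### B.3. Proof of Proposition 4

Use the same priors and any fixed gate $w^\beta$. Condition on the design and on $Z_{-1}$. Since total variation is at most $H$,
$$\sum_kg_kP_k(\widehat Z=k)\le\sum_kg_kP_1(\widehat Z=k)+\mathsf H\le\max_kg_k+\mathsf H.$$
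Averaging proves the first claim.

For the second claim, let the first response be a unit. Reveal all labels and all other loadings. Its parent is then uniform among $m\ge Q/3$ candidates. Given the parents, compare the column of that unit with $\mathcal N(0,I_N)$. This bounds the information about its parent by $Na^2/2$. By Fano's inequality, the probability of success is at most $(Na^2/2+\ln2)/\ln m$. ∎

## Appendix C. Lemma proofs

### C.1. Proof of Lemma 7

The passage from identifiability to an inverse bound follows a familiar compactness scheme; see Ho and Nguyen (2016).

**Step 1: An algebraic fact.** Let $\mathbb F$ be the field of rational functions on $E$. Exponentials of distinct polynomials without constant term are linearly independent over $\mathbb F$. Indeed, along a generic ray from the origin, the nonzero coefficients remain nonzero, and one exponential dominates the others faster than any power.

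Let $\mathcal E$ and $\mathcal E'$ be the $\mathbb F$-spans of the $e^{w_k}$ and the $e^{w'_k}$. Their exponent sets $A=\{w_k-w_k(0)\}$ and $A'=\{w'_k-w'_k(0)\}$ have $K$ and $K'\le K$ elements. We claim:

> If $\lambda\ne0$ and $\lambda\mathcal E\subset\mathcal E'$, then $\lambda=fe^h$, where $f\in\mathbb F$ and $h+A=A'$.

Since $\lambda\in e^{-w_1}\mathcal E'$, it is a finite sum $\sum_hf_he^h$ with nonzero $f_h\in\mathbb F$ and $h(0)=0$. Multiplying by each $e^{w_k}$ and using linear independence shows that $h+A\subset A'$ for every $h$ in this sum. Counting gives $h+A=A'$. Summing the elements of these two sets determines $h$ uniquely, which proves the claim.

**Step 2: Identifiability.** Put $\Omega=\sum_ke^{w_k}$ and $\Omega'=\sum_ke^{w'_k}$. By (5), the matrix with rows $(1,\dots,1),t^1,\dots,t^r$ has rank $K$ at $x_0$, and hence over $\mathbb F$. Therefore
$$\operatorname{span}_{\mathbb F}\{1,F_{w,t^1},\dots,F_{w,t^r}\}=\mathcal E/\Omega.\tag{11}$$

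Suppose that $F_{w,t^i}=F_{w',t'^i}$ for all $i$. By (11), $(\Omega'/\Omega)\mathcal E\subset\mathcal E'$. The claim gives $K'=K$ and $\Omega'=fe^h\Omega$. Comparing terms and using the zero-sum normalization shows that $w'=w$ after a permutation. Linear independence then gives $t'^i=t^i$.

Suppose next that the derivative of every $F_{w,t^i}$ vanishes in a direction $(\dot w,\dot t)$ with $\sum_k\dot w_k=0$. With $\lambda=\sum_kg_k\dot w_k$, this reads
$$\lambda F_{w,t^i}=\sum_kg_k(\dot w_kt^i_k+\dot t^i_k).$$
Both $\lambda$ and these products belong to $\mathcal E/\Omega$. By (11), $\lambda\mathcal E\subset\mathcal E$. Since $h+A=A$ forces $h=0$, the claim gives $\lambda\in\mathbb F$.

The identity $\sum_k(\dot w_k-\lambda)e^{w_k}=0$ now shows that $\dot w_k=\lambda$ for every $k$. Thus $\dot w=0$, and then $\dot t=0$.

**Step 3: Removing the net.** Define
$$[f]_\nu=\max_{j\le\nu}\ \sup_{v\in E,\,|v|=1}\big|\mathbb E[f(X)\langle v,X\rangle^j]\big|.$$
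By Banach's theorem, the norm of a symmetric $j$-linear form on a Euclidean space equals the supremum of its absolute value on the diagonal of the unit sphere. The associated homogeneous polynomial is therefore Lipschitz on the sphere, with constant $j$ times that supremum. Applying this on a coordinate subspace containing $E$ gives $|f|_\nu\ge[f]_\nu/2$. It suffices to prove the lemma for $[\cdot]_\nu$, which is nondecreasing in $\nu$.

**Step 4: Compactness.** Identify $E$ isometrically with a Euclidean space of dimension at most $2R$. Along any sequence of instances, we may assume that $\dim E$, $K$ and $K'$ are constant. By (X), we may also assume that the laws of $X_E$ converge weakly to a law with a bounded density and an exponential moment.

Suppose that $f_j\to f$ locally uniformly, with a common polynomial growth bound, that $f$ is real analytic, and that $[f_j]_j\to0$. By uniform integrability, $f$ is orthogonal to all polynomials under the limit law. Polynomials are dense in $L^2$ of a law with an exponential moment. Thus $f$ vanishes on a set of positive Lebesgue measure, and so $f\equiv0$.

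If part 1 failed, there would be instances with $\|t_j\|=1$ and $[F_{w_j,t_j}]_j\to0$. A limit would satisfy $F_{w,t}\equiv0$ with $t\ne0$, contrary to linear independence.

If part 2 failed, there would be instances with
$$\max_i[F_{w_j,t_j^i}-F_{w'_j,t_j'^i}]_j<j^{-1}\big(1\wedge\ell(w_j,w'_j)\big)^{1/2}.\tag{12}$$
By part 1, the $t_j'^i$ are bounded. Pass to a subsequence along which all parameters and the points $x_0$ converge. The limit still satisfies (5). By Step 2, $K'=K$ and, after relabelling, the two parameter sequences have the same limit.

Let $\delta_j\to0$ be the distance between $(w_j,t_j)$ and $(w'_j,t'_j)$. Then $\delta_j\ge\ell(w_j,w'_j)^{1/2}>0$. Along a further subsequence, the parameter differences divided by $\delta_j$ converge to a unit vector $(\dot w,\dot t)$. The functions in (12), divided by $\delta_j$, converge to the derivatives in that direction, locally uniformly and with a common polynomial bound. By (12), these derivatives vanish identically. This contradicts Step 2. ∎

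### C.2. Proof of Lemma 8

We use the median of means (see Lugosi and Mendelson, 2019). For a variable of variance $\sigma^2$ and $G\le N_0$ groups, the median of the group means is within $6\sigma\sqrt{G/N_0}$ of the mean with probability at least $1-2^{-G}$. Indeed, each group fails with probability at most $1/16$.

Condition on the first two folds, and define $\widehat\theta$ using $G=\lceil Cd\rceil$ groups. The first bound follows from (6) and a union bound.

For the second bound we combine this estimator with chaining, as in Bartl and Mendelson (2025). It suffices to define $\widehat\vartheta$ for $\|t'\|=1$ and to extend it by positive homogeneity.

For each $K'$, give the pairs $(w',t')$ the metric $\|w'-w''\|+\|t'-t''\|$. Choose a support, and discretize an orthonormal frame and the polynomial coefficients. This produces $2^{-j}$-nets with log-cardinality at most $Cd(j+1)$. These nets do not depend on the law of $X$. The softmax is Lipschitz, so (X) and Hölder's inequality show that $(w',t')\mapsto pF_{w',t'}$ is bounded and Lipschitz in $L^2$ of that law.

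Decompose $pF_{w',t'}$ along its successive net approximations. Estimate each link at level $j$, including the initial term at $j=0$, with $\lceil Cd(j+1)\rceil$ groups. Stop at the last level $j_*$ for which this number is at most $N_0$. By a union bound over links, levels and $p\in\mathcal T_\nu$, the total error is at most
$$C\sum_{j\le j_*}2^{-j}\sqrt{d(j+1)/N_0}+C2^{-j_*}\le C\sqrt{d/N_0}$$
with the required probability. ∎

### C.3. Proof of Lemma 9

**Step 1: One unit at a time.** Let $\mathcal R_i$ change the sign of unit $i$ in observation $n$. For $k\ne l$, the law $P_l$ is obtained from $P_k$ by applying the $2n_*$ reflections belonging to groups $k$ and $l$.

These reflections act on $L^2$ of Lebesgue measure as commuting unitary involutions. On a common eigenspace, their product equals $-1$ only if at least one of them does. Applying this to the square root of the density of $P_k$ gives the inequality of Enflo (1969), in the form
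$$H^2(P_k,P_l)\le\sum_{i\text{ in groups }k,l}H^2(P_k,\mathcal R_iP_k).\tag{13}$$

By joint convexity of $H^2$, we may bound the $i$th term after conditioning on the other loadings and on the parents. The other units are then independent of unit $i$ and have the same law under both measures, so they can be discarded.

If we also condition on $u_i$ and use $H^2\le\mathrm{KL}$, the $i$th term is at most $2a^2$. Hence $H^2(P_k,P_l)\le2\wedge\Delta^2$. It remains to prove the third bound.

**Step 2: Cases (a)–(c).** Let $y$ collect the $N$ observations of unit $i$, and let $\epsilon\in\{\pm1\}^N$ be its vector of signs. Relative to the standard Gaussian law, the two conditional densities are
$$L_\pm(y)=\frac1m\sum_{q=1}^me^{-|h_q^\pm|^2/2}\cosh\langle h_q^\pm,y\rangle.$$
In case (a), $h_q^+=a\,\epsilon\otimes e_q$. In cases (b) and (c), $h_q^+=(a\epsilon_{n'}W_{n'q})_{n'\le N}$, where $q$ runs over the available parents. The vector $h_q^-$ is obtained by changing the sign in observation $n$.

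Since $\cosh\ge1$, Jensen's inequality gives $L_\pm\ge e^{-\Gamma}$, where $\Gamma=(2m)^{-1}\sum_q|h_q^+|^2$.

Write $\langle h_q^+,h_{q'}^+\rangle=A_{qq'}+B_{qq'}$, where $B_{qq'}$ is the contribution of observation $n$. Under the standard Gaussian law, the product of $e^{-|h|^2/2}\cosh\langle h,y\rangle$ and $e^{-|h'|^2/2}\cosh\langle h',y\rangle$ has mean $\cosh\langle h,h'\rangle$. Therefore
$$\mathbb E_y\big(\sqrt{L_+}-\sqrt{L_-}\big)^2\le\frac{e^\Gamma}4\mathbb E_y(L_+-L_-)^2=\frac{e^\Gamma}{m^2}\sum_{q,q'}\sinh(A_{qq'})\sinh(B_{qq'}).\tag{14}$$

In case (a), the terms with $q\ne q'$ vanish. The inequality $\sinh x\le xe^x$ for $x\ge0$ bounds (14) by $Na^4e^{2Na^2}/m$.

In cases (b) and (c), we may assume $a^2\le1/16$. Otherwise $N\Delta^4/M\ge c$, and the required bound is trivial. The terms with $q\ne q'$ are odd in $W_{nq}$, so they have mean zero. For a diagonal term, $A_{qq}+B_{qq}$ has the law of $a^2\chi^2_N$, and $(\mathbb EA_{qq}^2B_{qq}^2)^{1/2}\le3Na^4$. Both $\mathbb Ee^{4(A_{qq}+B_{qq})}$ and $\mathbb Ee^{4\Gamma}$ are at most $e^{8Na^2}$. By Hölder's inequality, the mean of (14) is at most $3Na^4e^{4Na^2}/m$.

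In all three cases, $n_*\asymp S$ and $n_*m\asymp M$. Summing in (13) gives $CN\Delta^4e^{CN\Delta^2/S}/M$.

**Step 3: Case (d).** Let $\widetilde W\in\mathbb R^{N\times m}$ contain the parents projected on the orthogonal complement of the other loadings. Its entries are independent standard Gaussians. Given $\widetilde W$, the two laws of $y$ are centred Gaussians with covariances
$$G_\pm=I+\frac{a^2}m\operatorname{diag}(\epsilon^\pm)\widetilde W\widetilde W^\top\operatorname{diag}(\epsilon^\pm),$$
where $\epsilon^+$ and $\epsilon^-$ differ only in entry $n$.

Both matrices dominate $I$, so the KL divergence between these laws is at most $\frac12\|G_+-G_-\|_{\rm F}^2$. The mean of this quantity is $4(N-1)a^4/m$. Since $n_*\asymp m\asymp Q$, summing in (13) gives $CN\Delta^4/Q^2$. ∎
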